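# Edgeworth Expansion for the Largest and Smallest Eigenvalues in the Correlated Wishart Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the finite-size corrections to the Tracy–Widom law for real, complex and quaternion Gaussian Wishart matrices with an arbitrary positive definite correlation matrix. For $p$ time series of length $n\ge2$, we expand the distribution function of the largest eigenvalue to every order in an explicit parameter $\epsilon$. We do the same for the smallest eigenvalue when $n\ge p+2$. The constants in the remainder bounds do not depend on $n$, $p$ or the correlations. The expansion is informative when $\epsilon$ is small, which excludes critical spikes, outliers and the hard edge. Each term is a universal differential operator, generated by Virasoro constraints, applied to the Tracy–Widom distribution. For the largest eigenvalue we identify one explicit number which, when small, gives the exact order of the error under the best centering and scaling. At a regular edge this order is $n^{-2/3}$.

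---

When many signals are recorded side by side, be they share prices, brain potentials or antenna outputs, much of the analysis rests on the extreme eigenvalues of their sample covariance matrix. The largest eigenvalue measures the strongest collective mode, and the smallest measures the most stable linear combination. Tests built on them apply the Tracy–Widom law at finite, often modest, dimensions. One therefore needs to know how large the error is and how it depends on the correlations.

Wirtz, Kieburg and Guhr [1] studied correlation matrices close to the identity. Their first correction to the gap probability is a derivative of the uncorrelated gap probability, and they adjusted the centering to match simulations. This raises the question whether all corrections are derivatives of one function, even far from the identity.

We answer it for Gaussian data in three steps. First, we turn an exact differential equation for the gap probabilities into a diffusion driven by a single Brownian motion. Second, we use this diffusion to prove an expansion to all orders in a parameter $\epsilon$, uniformly in the dimensions and correlations. Third, we deduce a Berry–Esseen bound, which for the largest eigenvalue is sharp whenever it is small.

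Let $W$ be a $p\times n$ matrix over $\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$, with density proportional to
$$\exp\Big(-\frac\beta2\operatorname{Re\,tr}WW^\dagger C^{-1}\Big).$$
Here $C$ is any positive definite matrix, with eigenvalues $\Lambda_1,\dots,\Lambda_p$. Quaternion eigenvalues are counted without Kramers doubling. Put
$$\alpha=2/\beta,\qquad N=n+1-\alpha .$$
Write $W=C^{1/2}X$, and define for positive definite $T$
$$E_+(T)=\mathbb P(XX^\dagger<T),\qquad E_-(T)=\mathbb P(XX^\dagger>T).$$
These are smooth symmetric functions of the eigenvalues $T_j$ of $T$. At $T=tC^{-1}$ they equal $\mathbb P(\lambda_{\max}\le t)$ and $\mathbb P(\lambda_{\min}\ge t)$, where $\lambda_{\max},\lambda_{\min}$ are the extreme eigenvalues of $WW^\dagger$. The following equation is a form of Muirhead's system [2]. We give a derivation that covers all our cases.

**Lemma 1.** *If $T_1\ne T_j$ for $j\ge2$, then $E=E_\pm$ satisfies*
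$$\alpha E_{T_1T_1}+\Big(1-\frac{N-1}{T_1}+\sum_{j\ge2}\frac1{T_1-T_j}\Big)E_{T_1}+\sum_{j\ge2}\frac{T_j\,E_{T_j}}{T_1(T_j-T_1)}=0. \tag{1}$$

*Proof.* Let $\mathcal D=\sum_ae_a\partial_a$ be the gradient on self-adjoint matrices $Y$, with $(e_a)$ orthonormal for $\operatorname{Re\,tr}$. It acts on matrix-valued functions from the left. As in [1], we write $E$ as an averaged Heaviside function, $E=\varrho*\Theta$. Here $\varrho$ is the law of $XX^\dagger$ and $\Theta$ is the indicator of $\pm Y>0$.

Invariance of $\Theta$ under $Y\mapsto gYg^\dagger$ gives $Y\mathcal D\Theta=0$ in the sense of distributions. The Laplace transform $\det(1+\alpha Z)^{-n/\alpha}$ of $\varrho$ gives $(1+\alpha\mathcal D)(Y\varrho)=n\varrho\,\mathbb 1$. Hence $T\mathcal DE=(Y\varrho)*\mathcal D\Theta$, and
$$(1+\alpha\mathcal D)(T\mathcal DE)=n\,\mathcal DE .$$
The field $\Phi=T\mathcal DE$ is equivariant, with eigenvalues $\Phi_j=T_jE_{T_j}$. At diagonal $T$, each of the $\beta$ basis elements in position $(1,j)$ satisfies $\partial_a\Phi=\frac{\Phi_1-\Phi_j}{T_1-T_j}e_a$ and $(e_a^2)_{11}=\frac12$. Thus
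$$(\mathcal D\Phi)_{11}=\partial_{T_1}\Phi_1+\frac1\alpha\sum_{j\ge2}\frac{\Phi_1-\Phi_j}{T_1-T_j},$$
and (1) follows. ∎

We turn to large dimensions. For $C=\mathbb 1$, convergence to the Tracy–Widom law [3] is due to Johansson and Johnstone [4]. El Karoui ($\beta=2$) and Ma ($\beta=1$) obtained the rate $n^{-2/3}$ [5]. Choup computed a first correction. Bornemann expressed the first several corrections through derivatives of the limit law, with proofs for $\beta=2$ and under additional hypotheses for $\beta=1,4$ [6].

For general $C$ with a regular edge, the limit is known for complex [7] and real [8] data. Keating and Xu [9] treat all $\beta$ when $C$ has finitely many eigenvalues of large multiplicity. Wang [10] proved a rate for real correlated data, allowing non-Gaussian entries, but it is a small power of $n$. We know of no earlier sharp rate or correction term for general $C$.

To state the results, let $z$ solve
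$$\sum_{j=1}^pb_j^2=N,\qquad b_j=\frac{\Lambda_jz}{1-\Lambda_jz}.$$
In the *upper case* we study $\lambda=\lambda_{\max}$, assume $N>0$, and take the unique solution in $(0,1/\Lambda_{\max})$. In the *lower case* we study $\lambda=\lambda_{\min}$, assume $N>p$, and take the unique solution in $(1/\Lambda_{\min},\infty)$. With real cube roots, set
$$S=N+\sum_jb_j^3,\qquad \mu=\frac{N+\sum_jb_j}{z},\qquad \sigma=\frac{S^{1/3}}z,\qquad \chi=\frac{\lambda-\mu}\sigma ,$$
$$\kappa_k=\frac{\sum_jb_j^k-(-1)^kN}{S^{k/3}},\qquad \epsilon=\frac{\max(1,|b_1|,\dots,|b_p|)}{|S|^{1/3}} .$$
In the lower case all $b_j<-1$ and $\sigma<0$.

Let $F_\beta$ be the Tracy–Widom distribution function, normalized as in [11]. In variables $t_1,t_2,\dots$, with $\partial_k=\partial/\partial t_k$ and $\partial_k=0$ for $k\le0$, define
$$L_m=\sum_{k\ge1}kt_k\partial_{k+m}+\alpha\sum_{k+l=m}\partial_k\partial_l+(\alpha-1)(m+1)\partial_m,\qquad m\ge-1 .$$
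These are the Virasoro operators of a $\beta$-ensemble [13] with the number of particles set to zero. They satisfy $[L_m,L_{m'}]=(m-m')L_{m+m'}$.

Put $x=-t_1$, $\tau_3=t_3-\frac13$, and $\tau_k=t_k$ for the other $k\ge2$. By Lemma 3 below, exactly one formal power series $\mathcal F$ in $\tau$ satisfies
$$L_m\mathcal F=0\quad(m\ge-1),\qquad \mathcal F|_{\tau=0}=F_\beta(x). \tag{2}$$
Its higher coefficients are finite sums of derivatives of $F_\beta$ multiplied by polynomials in $x$. Give $\tau_k$ the *weight* $\max(1,k-3)$, and let $\mathcal F_r$ be the part of $\mathcal F$ of weight at most $r$.

**Theorem 1.** *For every integer $r\ge0$ there is a constant $K_r$ with the following property. For $\beta=1,2,4$, all $n,p$ and all $C>0$, in the upper case ($N>0$) and in the lower case ($N>p$),*
$$\sup_x\Big|\,\mathbb P(\chi\le x)-\mathcal F_r\Big(-x,0,\frac13,\frac{\kappa_4}4,\frac{\kappa_5}5,\dots\Big)\Big|\le K_r\,\epsilon^{r+1}.$$

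**Theorem 2.** *Under the same assumptions, let $\chi^*=\chi+\frac{\alpha-1}2\kappa_4$. Uniformly in $x,n,p,C$,*
$$\mathbb P(\chi^*\le x)=F_\beta+\Big(\frac{\kappa_4^2}4-\frac{\kappa_5}5\Big)x^2F_\beta'+\frac2\beta\Big(\frac{\kappa_4^2}8-\frac{\kappa_5}5\Big)F_\beta''+O(\epsilon^3). \tag{3}$$
*In the upper case there are absolute constants $c,K>0$ such that*
$$\sup_x|\mathbb P(\chi^*\le x)-F_\beta(x)|\le K\kappa_5,$$
*and, if $\kappa_5\le c$,*
$$\inf_{\mu'\in\mathbb R,\ \sigma'>0}\ \sup_x|\mathbb P(\lambda_{\max}\le\mu'+\sigma'x)-F_\beta(x)|\ge c\,\kappa_5 .$$

The usual regularity condition $\Lambda_{\max}z\le1-\eta$, with $\eta>0$ fixed, gives $\epsilon\asymp n^{-1/3}$ and $\kappa_5\asymp n^{-2/3}$. In the lower case, $\Lambda_{\min}z\ge1+\eta$ gives $\epsilon=O((N-p)^{-1/3})$. Both conditions hold when $C\to\mathbb 1$ in norm and $p/n$ is fixed in $(0,1)$, as in [1].

We begin the proof by passing to edge coordinates. Set
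$$w_0=-S^{1/3},\quad q_0=-N,\qquad w_j=S^{1/3}/b_j,\quad q_j=1\ \ (j\ge1),\qquad \rho=\mu/\sigma+x .$$
Then $|w_j|\ge1/\epsilon$ and $\kappa_k=\sum_{j\ge0}q_jw_j^{-k}$. In particular $\kappa_1=\mu/\sigma$, $\kappa_2=0$ and $\kappa_3=1$. If $\mu+\sigma x>0$, then $\mathbb P(\chi\le x)$ equals $E=E_\pm$ at $T_j=\rho(w_j-w_0)$. The identities $\mu z=\sum b_j(1+b_j)$ and $S=\sum b_j^2(1+b_j)$ give
$$\epsilon^{-3}\le2\min(N,p),\qquad |\mu/\sigma|\ge\epsilon^{-2},\qquad\text{and in the lower case}\quad |S|\ge\tfrac12(N-p). \tag{4}$$

By continuity we may assume $w_1<\dots<w_p$, and we write $w=w_1$. From now on we let the configuration vary subject to
$$\rho>0,\ \ w_0<w<w_j\quad\text{(upper)},\qquad\qquad \rho<0,\ \ w<w_j<w_0\quad\text{(lower)},$$
for $j\ge2$. In both cases $E$ is nondecreasing in $\rho,w,w_2,\dots,w_p$. Since $E$ is invariant under a common translation of $w_0,\dots,w_p$, Eq. (1) becomes $\mathcal AE=0$, where
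$$\mathcal A=\alpha\partial_w^2-\psi(w)\partial_w+\sum_{j\ne1}\frac{\partial_{w_j}}{w_j-w},\qquad \psi(v)=\sum_{j\ne1}\frac{q_j}{w_j-v}-\rho . \tag{5}$$
Hence $E$ is a bounded martingale along
$$dw=\sqrt{2\alpha}\,dB-\psi(w)\,ds,\qquad dw_j=\frac{ds}{w_j-w}\quad(j\ne1), \tag{6}$$
stopped before any collision. This is a driving process of the kind used for Schramm–Loewner evolutions with force points [14].

Let $I$ be the allowed range of $w$ when the other variables are fixed. We record a property of $\psi$ on $I$:
$$\psi'(v)\ge0\ \Longrightarrow\ \psi''(v)>0. \tag{7}$$
Indeed, put $A_j=1/(w_j-v)$. Then $\psi''/2=\sum_{j\ge2}A_j^3-NA_0^3$ is positive in the upper case. In the lower case it equals $\sum_{j\ge2}A_j^2(A_j-A_0)+A_0\psi'$, with $A_j>A_0>0$. Property (7) persists if we delete some $w_j$ with $j\geq2$, or replace $N$ by another positive number.

The only global information we need is a pair of tail bounds. For $\beta=2$, bounds resembling the second one are known from last passage percolation [16].

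**Lemma 2.** *Let $N>1$ in the upper case and $N>p$ in the lower case. Suppose that $\phi(v)=\psi(v)+1/(w_0-v)$ is negative somewhere in $I$. Then $\{\phi<0\}$ is an interval $(y_-,y_+)$, and with $G(w)=-\int_{y_-}^w\phi$,*
$$E\le e^{(2-G(w))/(2\alpha)}\quad(w\le y_-),\qquad 1-E\le4e^{-G(w)/(2\alpha)}\quad(y_-\le w\le y_+).$$

*Proof.* The function $\phi$ is positive near the left end of $I$ and satisfies (7). This gives the interval, and $\phi'<0$ up to and including $y_-$.

With $w_0$ held fixed, (1) reads $\mathcal A'E=0$, where
$$\mathcal A'=\alpha\partial_w^2-\phi(w)\partial_w+V,\qquad V=\sum_{j\ge2}(A_j-A_0)\partial_{w_j},\qquad A_j=\frac1{w_j-w}.$$
The coefficients of $V$ are positive. For $U=e^{-G/(2\alpha)}$ we have
$$\mathcal A'U=\frac U{2\alpha}\Big(\alpha\phi'-\frac{\phi^2}2-VG\Big). \tag{8}$$
Put $d=w-y_-$ and $B_j=1/(w_j-y_-)$, so that $A_j/B_j=1+dA_j>0$. Using $\phi(y_-)=0$, one finds
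$$VG=d\sum_{j\ge2}(A_j-A_0)A_jB_j=\phi'(w)-\frac{A_0}{B_0}\frac{\phi(w)}d, \tag{9}$$
$$d\sum_{j\ge2}(A_j-A_0)B_j^2=\frac{\phi(w)}d-\frac{A_0}{B_0}\phi'(y_-). \tag{10}$$

Let $w<y_-$. Then $B_j\ge A_j$ and $G\le|d|\phi(w)$, so (9) and (10) give $|VG|\le\phi/|d|\le\phi^2/G$. Hence $\mathcal A'U<0$ wherever $G>2$.

Let $y_-<w\le y_+$, and put $U_+=e^{-G(y_+)/(2\alpha)}$. Increasing any $w_j$ with $j\ge2$ lowers $\phi$ pointwise. Together with (9), this gives
$$V[G(y_+)]\ge VG\ge\max(0,\phi').$$
If $\phi'\le0$ or $\phi^2>2\phi'$, then (8) is negative, because $\alpha\le2$. Otherwise (7) gives $G(y_+)-G(w)\le\phi^2/(2\phi')\le1$, so that $U_+\ge U/e$. In either case $\mathcal A'(U+3U_+)<0$.

We claim that $H=E-e^{1/\alpha}U$ is nonpositive for $w\le y_-$, and that $H=1-E-U-3U_+$ is nonpositive for $y_-\le w\le y_+$. Suppose $H>0$ at some configuration. Maximize $H$ over $w$ and over all larger values of $w_2,\dots,w_p$, including the end value $w_\infty$. Here $w_\infty=\infty$ in the upper case and $w_\infty=w_0$ in the lower case. The interval $(y_-,y_+)$ only grows on this set.

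Setting $w_j=w_\infty$ deletes a row in the upper case. In the lower case it replaces $(n,p)$ by $(n-1,p-1)$, by taking a Schur complement. So the equation holds in the remaining variables. If no $w_j$ remains, then $y_+=w_\infty$ and $U_+=0$.

We have $E\to0$ at the left end of $I$ and $E\to1$ as $w\to w_\infty$, both uniformly. The positive maximum is therefore attained. It lies in the region where we showed $\mathcal A'H>0$.

At the maximum $VH\le0$, $H_w=0$ and $H_{ww}\le0$. This is also true at the endpoint $w=y_+$, because there $H_w=-E_w\le0$. Hence $\mathcal A'H\le0$, a contradiction. ∎

Next we build approximate solutions of (5). We use power sums, following the passage from external-field equations to Virasoro constraints in Kontsevich's model [15]. Let
$$t_k=\frac1k\sum_{j\ne1}q_jw_j^{-k}-\rho\,\mathbf 1_{k=1},\qquad \tilde t_k=t_k+\frac{w^{-k}}k .$$
At the initial configuration, $\tilde t$ is the argument of $\mathcal F_r$ in Theorem 1. For $|w|<\min_{j\ne1}|w_j|$, expansion of (5) gives
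$$\mathcal A=\mathcal A_0-\sum_{k\ge2}k\tau_k\Big(w^{k-1}\partial_w+\sum_{l=1}^{k-2}w^{k-l-2}\partial_l\Big),\qquad \mathcal A_0=\alpha\partial_w^2+(x-w^2)\partial_w+\partial_x, \tag{11}$$
where again $x$ stands for $-t_1$. From either (5) or (11) one computes
$$\mathcal A\tilde t_l=(\alpha-1)(l+1)w^{-l-2}+\sum_{k=1}^{l+1}k\tilde t_kw^{k-l-2}. \tag{12}$$
The chain rule then gives, for all $w\neq0$,
$$\mathcal A[H(\tilde t)]=\sum_{m\ge-1}w^{-m-2}(L_mH)(\tilde t). \tag{13}$$
So $\mathcal F(\tilde t)$ is a formal solution suited to large $w$. For bounded $w$ we use
$$\hat L_m=L_m-w^{m+1}\partial_w-\sum_{k=1}^mw^{m-k}\partial_k,$$
acting on functions of $(t,w)$. In the coordinates $(\tilde t,w)$ this operator is $L_m-w^{m+1}\partial_w$. Hence the $\hat L_m$ obey the same commutation relations as the $L_m$, and $\hat L_m[H(\tilde t)]=(L_mH)(\tilde t)$.

**Lemma 3.** *(a) For any smooth initial values $f(x)$ and $g(x,w)$ at $\tau=0$, the systems $L_m\mathcal F=0$ and $\hat L_m\mathcal G=0$ have unique formal solutions. Each higher coefficient is obtained from the initial value by a fixed differential operator that has polynomial coefficients and annihilates constants.*

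*(b) If $\mathcal A_0g=0$, then $\mathcal A\mathcal G=0$.*

*Proof.* (a) For $k\ge2$ give $\partial_k$ degree $k$ and $\tau_k$ degree $-k$. Give all other symbols degree zero. Then $L_m=\partial_{m+3}$ plus terms of lower degree. The quantities
$$(L_{m_1}\cdots L_{m_i}\mathcal F)|_{\tau=0},\qquad m_1\le\dots\le m_i,$$
are therefore related to the Taylor coefficients of $\mathcal F$ by an invertible triangular system. Its entries are differential operators in $x$ with polynomial coefficients.

Prescribe $f$ for the empty product and zero for all others. By the commutation relations, every nonempty product is a combination of nonempty ordered ones. So all these quantities vanish for the series $L_m\mathcal F$, and $L_m\mathcal F=0$. Constants are solutions, which gives the last assertion. The same proof applies to $\hat L_m$, also when the coefficients are formal Laurent series in $1/w$.

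(b) In auxiliary variables $u_1,u_2,\dots$, finite in number, let
$$\mathcal B_i=\alpha\partial_{u_i}^2+\sum_{j\ne i}\frac{\partial_{u_i}-\partial_{u_j}}{u_i-u_j}.$$
These operators satisfy Dubédat's relation [14],
$$[\mathcal B_1,\mathcal B_2]=\frac{2(\mathcal B_2-\mathcal B_1)}{(u_1-u_2)^2},$$
which is checked directly, one additional variable at a time.

Apply it to a polynomial in $w=u_1$ and $t_k=\frac1k\sum_{j\ge2}u_j^{-k}$. On such functions $\mathcal B_1$ acts as $\mathcal A$. By (13), $\mathcal B_2$ acts as $\hat L(y)=\sum_my^{-m-2}\hat L_m$, where $y=u_2$. Since $\mathcal B_1$ also differentiates the explicit $y$, we obtain
$$[\hat L(y),\mathcal A]=\frac{2(\mathcal A-\hat L(y))}{(y-w)^2}+\frac{\hat L'(y)}{y-w}.$$
The coefficient of each power of $w$ involves $1/y$ and finitely many $t_k$. These are algebraically independent if there are enough variables $u_j$. Comparing powers of $y$ gives the operator identity
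$$[\hat L_m,\mathcal A]=2(m+1)w^m\mathcal A-\sum_{j=-1}^{m-2}(2m-j)w^{m-j-2}\hat L_j .$$
Thus $H=\mathcal A\mathcal G$ satisfies $\hat L_mH=2(m+1)w^mH$, and every product of the $\hat L_m$ multiplies $H$ by a polynomial in $w$. As $H|_{\tau=0}=\mathcal A_0g=0$, the triangular system gives $H=0$. ∎

We now fix $g(x,w)$ to be the probability that the diffusion
$$dw_s=\sqrt{2\alpha}\,dB+(x+s-w_s^2)\,ds,$$
started at $w$, never explodes to $-\infty$. We use two published facts.

- The function $g$ solves $\mathcal A_0g=0$, and $g(x,w)\to F_\beta(x)$ as $w\to\infty$ [12, Theorem 1.7].
- As $x\to\infty$, $\log(1-F_\beta(x))\sim-\frac23\beta x^{3/2}$ and $\log F_\beta(-x)\sim-\frac1{24}\beta x^3$ [11, Theorem 1.3].

Let $\mathcal G$ be the series of Lemma 3 with this initial value.

**Lemma 4.** *(a) We have $g\le Ke^{w+2\sqrt{|x|}}$ everywhere, and $1-g\le2e^{-\sqrt x}$ for $w\ge-2$ and large $x$. Each derivative of $g$ is bounded by a polynomial in $(x,w)$ times the smaller of $\sup g$ and $\sup(1-g)$ over $[x,x+1]\times[w-1,w+1]$.*

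*(b) $F_\beta$ is smooth, and its derivatives decay exponentially.*

*(c) As $w\to+\infty$, each coefficient of $\mathcal G$ has an asymptotic expansion. It equals the corresponding coefficient of $\mathcal F(\tilde t)$, expanded in $\tau$ and $1/w$. It can be differentiated termwise, and its remainder constants for $w\ge1$ grow at most polynomially in $x$.*

*Proof.* (a) The function $U=\exp(w+2(1+x^2)^{1/4}+2)$ satisfies $\mathcal A_0U<0$ where $U<1$. A path that stays in this region has drift at most $-w^2/2$ and explodes. Hence $g\le U$.

For large $x$ and $w\ge-3$, the function $U=e^{-\sqrt x}+e^{-\sqrt x(w+3)}$ also satisfies $\mathcal A_0U<0$. Indeed, its second term contributes positively only for $w>\sqrt x/2$, and then at most $x^{3/2}e^{-x/2}$. Since $U\ge1$ at $w=-3$, we get $1-g\le U$.

The derivative bounds are the interior parabolic estimates for $g$ and $1-g$ on cylinders of radius $(1+|x|+w^2)^{-1}$.

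(b), (c) In the rest of this proof, constants may grow polynomially in $x$. Let $\omega$ be the position of the diffusion at time one, and set $g=0$ after explosion. The Cameron–Martin formula gives
$$g(x+h,w)=\Big\langle e^{hB_1/\sqrt{2\alpha}-h^2/(4\alpha)}\,g(x+h+1,\omega)\Big\rangle .$$
Compare $w_s-\sqrt{2\alpha}B_s$, while it is large, with a solution of $u'=-u^2/8$. This shows that $\omega\le K(1+\sqrt{|x|}+\max_{s\le1}|B_s|)$ for every starting point. By (a), every $\partial_x^ig$ is therefore bounded uniformly in $w$.

Suppose $u$ has polynomially bounded derivatives and $\alpha u_{ww}+(x-w^2)u_w=h$. Then
$$u_w=-\frac1\alpha\int_w^\infty\exp\Big(-\frac1\alpha\int_w^y(v^2-x)\,dv\Big)h(x,y)\,dy .$$
If $h$ and all its $x$-derivatives are $O(w^{-k})$, it follows that $u_w$ and all its $x$-derivatives are $O(w^{-k-2})$.

Taking $u=g$ shows that $F_\beta$ is smooth with polynomially bounded derivatives, and that $\partial_x^i(g-F_\beta)=O(1/w)$. Interpolation with the tails of $F_\beta$ proves (b).

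The equation $\mathcal A_0\hat g=0$ has a unique formal solution $\hat g=\sum_kg_k(x)w^{-k}$ with $g_0=F_\beta$, because the coefficient of $w^{-k}$ determines $g_{k+1}$. Apply the preceding estimate inductively to $u=g-\sum_{i\le k}g_iw^{-i}$. It gives $g\sim\hat g$, together with all $x$-derivatives and one $w$-derivative. The equation supplies the higher $w$-derivatives.

By (13), $\mathcal F(\tilde t)|_{\tau=0}$ is such a formal solution, so it equals $\hat g$. Moreover, the $\hat L_m$ annihilate $\mathcal F(\tilde t)$. By Lemma 3, its coefficients arise from $\hat g$ through the same operators that produce those of $\mathcal G$ from $g$. This proves (c). ∎

**Proof of Theorem 1.** We first note that, for $k\ge4$,
$$|\kappa_k|\le k\epsilon^{k-3},\qquad\text{and}\qquad |t_k|\le\epsilon^{k-3}\ \text{ along (6) if }\epsilon\le1. \tag{14}$$
Here and below $\epsilon$ keeps its initial value. In the upper case, $\sum_j|q_j||w_j|^{-3}=1$ initially, and each $|w_j|$ with $j\ne1$ increases. In the lower case write
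$$kt_k=\sum_{j\ge2}k\int_{w_j}^{w_0}v^{-k-1}dv-(N-p+1)w_0^{-k}.$$
For $k=3$, both terms are initially at most $3$, by (4). They decrease in time, since each interval $[w_j,w_0]$ moves right and shrinks. Using $v\ge1/\epsilon$ gives the bound on $t_k$. The bound on $\kappa_k$ follows in the same way.

By (14) and Lemma 4(b), we may assume that $\epsilon$ is smaller than a constant depending on $r$. Then $N$ and $p$ are large, by (4). Put
$$\delta=\sqrt\epsilon,\qquad R=1/\delta,\qquad \ell=(\log\epsilon)^4,\qquad M=2r+3 .$$
Constants $K$ now depend only on $r$. We call a quantity *negligible* if it is uniformly $O(\epsilon^k)$ for every $k$. Let $|x|\le\ell$, so that $\rho$ has the sign of $\sigma$ by (4). We run (6) in two stages and show that initially
$$|E-\mathcal F_M(\tilde t)|\le K\ell^K\delta^M. \tag{15}$$

*First stage.* The particle starts at $w\ge1/\epsilon>R$. Let
$$a_s=\int_0^s\frac{ds'}w,\qquad J_k=\sqrt{2\alpha}\int_0^sw^{-k-1}dB\quad(k=1,2,3).$$
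Stop when $w=R$, or $a_s=\delta$, or some $|J_k|=\delta$. Until then the quadratic variation of $J_k$ is at most $2\alpha\delta^4$, so the last alternative has negligible probability.

By (12) and (14), the drifts of $\tilde t_1,\tilde t_2,\tilde t_3$ are $O(1/w)$ as long as $|\tilde t_1|\le2\ell$ and $|\tilde t_2|,|\tilde t_3|\le1$. These three variables therefore stay within $K\delta$ of $-x,0,\frac13$.

Taylor expansion now shows that $\psi(v)-1/(w_2-v)$ has value $R^2(1+o(1))$ and slope $2R(1+o(1))$ at $v=R$. By (7) it is convex from there on. Hence
$$\psi(w)\ge\frac1{w_2-w}+\frac{Rw}2. \tag{16}$$
This has three consequences.

- The drift of $w_2-w$ is at least $2/(w_2-w)$. Comparison with a Bessel process of dimension $1+\beta\ge2$ excludes collisions.
- The drift of $w$ is at most $-R^2/2$, so the stage ends in finite time.
- Itô's formula for $1/w$ gives $Ra_s/2\le2\delta$, so the alternative $a_s=\delta$ never occurs.

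Thus the stage ends at $w=R$, except with negligible probability.

The operator $L_m$ lowers weights by at most $m+2$. So $L_m\mathcal F_M=-L_m(\mathcal F-\mathcal F_M)$ is a polynomial in $\tau$ whose monomials have weight at least $M-m-1$. It vanishes for all but finitely many $m$. At the point $\tilde t$, a monomial of weight $i$ is $O(\delta^i)$. Hence (13) gives
$$|\mathcal A[\mathcal F_M(\tilde t)]|\le K\ell^K\delta^M/w .$$
Since $a_s\le\delta$, the expectation of $E-\mathcal F_M(\tilde t)$ changes by at most $K\ell^K\delta^M$ during this stage.

*Matching.* Let $\mathcal G_M$ be the part of $\mathcal G$ of weight at most $M$. Expand $\mathcal F(\tilde t)$ in $\tau$ and $1/w$, give $1/w$ weight one, and keep the terms of weight at most $M$. At $w=R$ this sum approximates $\mathcal F_M(\tilde t)$ by Taylor's theorem, and $\mathcal G_M(t,w)$ by Lemma 4(c). Both errors are at most $K\ell^K\delta^{M+1}$. It remains to bound $E-\mathcal G_M$ at the end of the first stage.

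*Second stage.* Restart the clock and write $\xi=-t_1$. Stop at the first of the following events:

1. $w=-\ell$;
2. $\xi\ge\ell$ and $w\ge0$;
3. $w=2R$;
4. $s=20\ell$.

Until then, (11) and (14) give $\dot t_2,\dot t_3=O(\epsilon)$. Hence
$$\tau_2,\tau_3=O(\delta),\qquad \dot\xi=1+O(\delta),\qquad \psi(v)=v^2-\xi+O(\delta(1+v^2))\quad(|v|\le2R). \tag{17}$$
By Lemma 4(a) and (c), each coefficient $u$ of $\mathcal G_M$ satisfies
$$|u|+|\partial_1u|+(1+w^2)|u_w|\le K\ell^K$$
in this region.

The operator (11) does not lower weights, so Lemma 3(b) shows that $\mathcal A\mathcal G_M$ contains only monomials of weight greater than $M$. Those coming from the $k$th term of (11) contain $\tau_k$ and have coefficients at most $kK\ell^K(3R)^{\max(k-3,0)}$. For $k\ge4$ we have $|\tau_k|(3R)^{k-3}\le(3\delta)^{k-3}$. Summing over $k$ gives
$$|\mathcal A\mathcal G_M|\le K\ell^K\delta^{M+1}. \tag{18}$$

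Event 3 has negligible probability. Indeed, (17) gives $\mathcal Ae^w\le K\ell e^R$, so this probability is at most $K\ell^2e^{-R}$.

Consider event 4. After time $3\ell$, a surviving path has $\xi\ge\ell$ and $-\ell<w<0$. Then $\zeta=w+\sqrt\xi$ satisfies $|\zeta|\le\ell$ and has drift $\zeta(\sqrt\xi-w)+o(1)$. Thus
$$\frac{\mathcal A\operatorname{sech}\zeta}{\operatorname{sech}\zeta}\le-\alpha+2\alpha\tanh^2\zeta-\sqrt\ell\,\zeta\tanh\zeta+o(1)\le-\frac14 .$$
The probability of event 4 is therefore at most $e^{-17\ell/4}\cosh\ell$, which is negligible.

On event 1, $\mathcal G_M$ is negligible by Lemma 4(a). To bound $E$, increase $\rho$ by at most $2\ell$ so that $\xi\ge1$. This can only increase $E$, and it preserves the sign of $\rho$ by (4). Now $\phi(0)<0$, while $\phi\ge\ell^2/2$ on $[-\ell,1-\ell]$. Lemma 2 shows that $E$ is negligible.

On event 2, $1-\mathcal G_M$ is negligible by Lemma 4(a). Lowering $w$ to $0$ can only decrease $E$, and $\phi\le-\ell/2$ on $[-1,0]$. Lemma 2 shows that $1-E$ is negligible.

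Itô's formula and (18) now bound $|E-\mathcal G_M|$ at the start of the second stage by $K\ell^K\delta^{M+1}$. This proves (15).

Initially $\tilde t_2=0$ and $\tilde t_3=\frac13$, so (14) gives $\mathcal F_M-\mathcal F_r=O(\epsilon^{r+1})$. Together with (15), this proves the theorem for $|x|\le\ell$. For $|x|\ge\ell$, the difference $\mathcal F_r-\mathbf 1_{x>0}$ is negligible by Lemma 4(b). The result there follows from the cases $x=\pm\ell$ and monotonicity of the distribution function. ∎

**Proof of Theorem 2.** Write $f=F_\beta$. At $\tau=0$, the constraints (2) with $m=-1,0,1,2$ give
$$\partial_2\mathcal F=0,\qquad \partial_3\mathcal F=-xf',\qquad \partial_4\mathcal F=2(\alpha-1)f',\qquad \partial_5\mathcal F=-x^2f'-\alpha f''.$$
Differentiating the constraints with $m=-1$ and $m=1$ in $t_4$ gives
$$\partial_2\partial_4\mathcal F=4xf',\qquad \partial_4^2\mathcal F=8x^2f'+4\big(\alpha+(\alpha-1)^2\big)f''.$$
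Insert these in Theorem 1 with $r=2$. The terms containing $\alpha-1$ are the Taylor terms of $f(x+\frac{\alpha-1}2\kappa_4)$, and passing to $\chi^*$ removes them. This proves (3).

In the upper case $N\ge1$, $\sum_j|q_j||w_j|^{-3}=1$ and $\kappa_5=\sum_j|q_j||w_j|^{-5}$. Hence
$$\epsilon\le1,\qquad \kappa_4^2\le\kappa_5,\qquad \epsilon^5\le\kappa_5,\qquad |\kappa_k|\le\epsilon^{k-5}\kappa_5\quad(k\ge5).$$
Every monomial of weight at least three is therefore $O(\epsilon\kappa_5)$, and so is $\epsilon^6$. Theorem 1 with $r=5$ improves the remainder in (3) to $O(\epsilon\kappa_5)=O(\kappa_5^{6/5})$. This gives the upper bound.

For the lower bound, suppose that $f(u+vx)$, with $v>0$, is uniformly within $\kappa_5$ of $\mathbb P(\chi^*\le x)$. Comparing two quantiles at which $f'>0$ gives $u,\,v-1=O(\kappa_5)$. Then
$$\mathbb P(\chi^*\le x)-f(u+vx)=\alpha\Big(\frac{\kappa_4^2}8-\frac{\kappa_5}5\Big)f''+Q(x)f'+O(\kappa_5^{6/5}),$$
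where $Q$ is a polynomial of degree at most two. Since $\kappa_4^2\le\kappa_5$, the coefficient of $f''$ has modulus at least $3\alpha\kappa_5/40$.

Finally, $f''$ has positive uniform distance from the span of $f',xf',x^2f'$. Otherwise the density $f'$ would be the exponential of a polynomial of degree at most three, hence Gaussian, contrary to its tails. The lower bound follows for small $\kappa_5$. ∎

To illustrate the results, take first $C=\mathbb 1$. For $\beta=1$, the shift defining $\chi^*$ agrees to leading order with Ma's replacement of $(n,p)$ by $(n-\frac12,p-\frac12)$ [5]. For $\beta=2$ and the largest eigenvalue, the correction in (3) is
$$-\tfrac15(2n)^{-2/3}\big(x^2F_2'+F_2''\big)\quad(p=n),\qquad n^{-2/3}\big(\tfrac1{20}x^2F_2'-\tfrac3{40}F_2''\big)\quad(p\to\infty),$$
in agreement with [6].

As a correlated example, let one eigenvalue approach the critical value, with $d=1-\Lambda_{\max}z\gg n^{-1/3}$, while all other $b_j$ stay bounded. By Theorem 2, the best achievable error has the exact order $n^{-2/3}+(n^{1/3}d)^{-5}$. The rate of the uncorrelated model thus survives precisely as long as $d\gtrsim n^{-1/5}$.

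To summarize, whenever $\epsilon$ is small, the extreme eigenvalue distributions of the Gaussian correlated Wishart model are given to all orders by one formal solution of the Virasoro constraints, whose initial value is the Tracy–Widom law. The dimensions and the correlations enter only through the centering, the scale and the numbers $\kappa_k$. The Itzykson–Zuber integral is never evaluated, so the real case is no harder than the complex one. We have not computed the constants $K_r$, and the results say nothing when $\epsilon$ is of order one.
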